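# STATE AGGREGATION WITH ONE SYMBOL OF MEMORY: HORIZON-FREE ERROR BOUNDS FOR TEMPORAL DIFFERENCE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many meta-states a one-step temporal difference critic needs to learn a value function to a given relative accuracy. If the meta-state depends only on the current state, the number must grow with the horizon. If the quantizer may also consult the last symbol it sent, the dependence on the horizon disappears. For every finite ergodic chain and discount factor, $m$ meta-states then suffice for relative error $3/(m-1)$ in root mean square and $O(\log^2 m/m)$ in max-norm. The first rate is optimal, and the second is optimal up to the logarithmic factor.

KEY WORDS: reinforcement learning, state aggregation, finite-state quantization, hysteresis, temporal differences.

## 1 INTRODUCTION

A plant that reports to its controller over a slow channel must compress its state. Baras and Borkar [3] combine this compression with learning. They quantize the range of the value function into $m$ cells, transmit the index of the current cell, and run an actor-critic algorithm on the indices. Their error estimate is governed by the width of a cell times the horizon $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. Thus about $\log_2 H$ of the bits sent at each step go to offset the critic's amplification of the quantization error. Are these bits necessary?

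The factor $H$ goes back to [15]. It recurs for aggregation by scoring functions [4], soft aggregation [10], aggregation of entire histories [8], and binning of value predictions [18]. In mean square it improves to $\sqrt H$ [17]. Lower bounds on such factors for *given* features appear in [1], [13]. In the setting of [3], however, the quantizer is ours to design, and it need not be a partition.

We keep the critic of [3] and the alphabet size $m$, and let the quantizer remember its previous output. This is a finite-state quantizer in the spirit of [7], or an agent state in the terminology of [5]. For a fixed policy, we show that some randomized quantizer of this kind removes the horizon from the error bound, while no memoryless one can in general. The critic is then nearly as accurate, in the worst case, as if it had been told the quantized value function.

That memory can reduce the bias of an aggregated chain is a familiar idea in molecular simulation, where states are labelled by the last 'core set' visited [14]. See [2] for unbiased formulas for passage times and committors. Our contribution is a rate in $m$ that holds for all chains and costs, with no assumption of reversibility, metastability or small jumps. The proof uses the convexity of occupation measures [11] and a fixed point argument inspired by calibrated forecasting [6], [9].

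Section 2 sets up the problem. Section 3 gives the lower bounds and reduces the upper bounds to a balance condition. Section 4 shows that this condition can be met, and ends with an explicit scheme that has a slower rate but does not use the transition law.

## 2 THE LEARNING PROBLEM

Fix a stationary policy. The state $X(n)$ is then a Markov chain on a finite set $S$, with transition matrix $P$, assumed irreducible and aperiodic, and stationary law $\pi$. For a running cost $g:S\to R$ and $\alpha\in(0,1)$, the value function solves $V=g+\alpha PV$. Put
$$H=1/(1-\alpha),\qquad \sigma=\max V-\min V.$$
We assume $\sigma>0$.

A *recursive aggregation* generates meta-states $Y(n)$ in a set of at most $m$ symbols. Once $X(n+1)$ is known, $Y(n+1)$ is drawn from a kernel $\kappa(\cdot\mid Y(n),X(n+1))$. The aggregation is *memoryless* if $\kappa$ does not depend on $Y(n)$. Partitions and soft aggregations are memoryless. The critic is that of [3]:
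$$W_y(n+1)=W_y(n)+a(n)I\{Y(n)=y\}\big[g(X(n))+\alpha W_{Y(n+1)}(n)-W_y(n)\big].\tag{2.1}$$

The chain $(X(n),Y(n))$ eventually enters a recurrent class. Let $(X,Y,X',Y')$ denote two consecutive steps under the stationary law of that class, and let $\bar P(y,y')=\Pr(Y'=y'\mid Y=y)$. By the contraction mapping theorem there is a unique $W$ on the range of $Y$ with
$$W(y)=E[g(X)+\alpha W(Y')\mid Y=y].\tag{2.2}$$
This is the value function of the $m$-state Markov model fitted to the data. If the class is aperiodic, and $a(n)$ is nonincreasing with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$, then (2.1) converges to $W$ a.s. This is Theorem 1 of [16], applied to the pair chain with indicator features. We study
$$\mathcal E_p=\|W(Y)-V(X)\|_p,\qquad p\in\{2,\infty\},$$
where norms are taken under the stationary law.

Cutting the range of $V$ into $m$ equal cells gives $\mathcal E_\infty\le\sigma H/m$ [15] and $\mathcal E_2\le\sigma\sqrt H/m$ [17]. No scheme can beat the order $\sigma/m$ in general. Indeed, $W$ has only $m$ values, while $V(X)$ may be uniform on a much finer grid.

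To see how a partition goes wrong, think of a slow random walk. It recrosses a cell boundary many times before moving on. The fitted model treats each crossing as a move by a whole cell, so it diffuses too fast. Hysteresis cures this example. A general chain may jump far at every step, so that the symbol cannot be held, and there the placement of the quantization levels matters as well.

## 3 ERROR ANALYSIS

We first show that memoryless aggregation must pay for the horizon, even when it is tailored to the chain.

**Lemma 3.1** For all $\alpha$ and $m$ there are $P,g$ for which every memoryless aggregation has $\mathcal E_\infty\ge(\sigma/6)\min(1,H/m)$.

*Proof* Let $S=\{0,\dots,s\}$ with $s\ge\max(2m,H)$. The chain steps down with probability $1/(1+\theta)$ and up otherwise, staying put if the step would leave $S$. Thus $\pi(x)\propto\theta^x$. Take $V(x)=x$ and $g=V-\alpha PV$, so that $\sigma=s$.

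Given $\kappa$, put $u(x)=x-\sum_y\kappa(y\mid x)W(y)$, so that $|u|\le\mathcal E_\infty$. Starting from $x_0=s$, draw in turn $y_k$ from $\kappa(\cdot\mid x_k)$, then $z_k$ from the law of $X$ given $Y=y_k$, and then $x_{k+1}$ from $P(z_k,\cdot)$. By (2.2), $E[x_k-z_k]=Eu(x_k)-\alpha Eu(x_{k+1})$. Hence
$$E\sum_{k=0}^{m-1}(x_k-z_k)\le(2+m/H)\,\mathcal E_\infty.\tag{3.1}$$

Let $r(y)$ be the least $x$ with $\kappa(y\mid x)\ge\sqrt\theta$, or $\infty$ if there is none. Then $\Pr(r(y_k)>x_k)\le m\sqrt\theta$, and Bayes' rule gives $\Pr(z_k>r(y_k))\le s\sqrt\theta$. So, outside an event of probability $O(\sqrt\theta)$ uniformly in $\kappa$,
$$z_k\le r(y_k)\le x_k,\qquad x_{k+1}=\max(z_k-1,0),\qquad 0\le k<m.$$
In that case $r(y_k)$ decreases strictly until it reaches $0$. The function $r$ has at most $m$ values, and $0$ is one of them if $\sqrt\theta\le1/m$. Therefore $z_{m-1}=0$, and the sum in (3.1) is at least $s-m+1$. For small $\theta$ its mean is at least $s/2$, which gives the claim. ∎

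The obstruction persists in mean square, and does not depend on rarely visited states.

**Lemma 3.2** For every $\alpha$ there are $P,g$, with $\pi$ uniform, for which every memoryless aggregation with $m<\alpha\sqrt H/30$ has $\mathcal E_2\ge\sigma/6$.

*Proof* Take the symmetric walk on $\{1,\dots,s\}$, $s=2\lceil\sqrt H\rceil$, with the same boundary rule. Let $\omega$ be a half turn divided by $s$, so that $\omega^2\le10/s^2$. The function $V(x)=\cos(\omega(x-\tfrac12))$ satisfies $PV=\lambda V$ with $\lambda=\cos\omega$. Take $g=(1-\alpha\lambda)V$. Then $1-\alpha\lambda\le5/(2H)$, $\sigma\le2$, and $b:=\|V(X)\|_2=1/\sqrt2$.

Suppose $\mathcal E_2<\sigma/6$, so that $\mathcal E_2\le b/2$. Multiplying (2.2) by $W(y)$ and averaging gives
$$(1-\alpha)EW(Y)^2+\tfrac\alpha2E(W(Y')-W(Y))^2=E[W(Y)g(X)]\le\frac{15b^2}{4H}.\tag{3.2}$$
Draw $Y_x$ from $\kappa(\cdot\mid x)$ independently for each $x$. Let $R$ be the difference between the largest and smallest terms of the sequence $W(Y_x)$. Since $V(s+1-x)=-V(x)$, the triangle inequality gives $ER^2\ge(2b-2\mathcal E_2)^2\ge b^2$.

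The sequence has at most $m$ values and crosses every gap between them. Its squared increments therefore sum to at least $R^2/m$. Thus $E(W(Y')-W(Y))^2\ge b^2/(sm)$. With (3.2) and $s\le4\sqrt H$, this gives $m\ge\alpha\sqrt H/30$. ∎

Next we isolate the term that the horizon multiplies. Assign a real level $q(y)$ to each symbol, and put
$$e=q(Y)-V(X),\qquad e'=q(Y')-V(X'),\qquad D(y)=E[e'-e\mid Y=y].$$

**Lemma 3.3** For any recursive aggregation,
$$\mathcal E_p\le2\|e\|_p+\|\alpha(I-\alpha\bar P)^{-1}D\|_p\le2\|e\|_p+H\|D\|_p.$$

*Proof* Let $\bar e(y)=E[e\mid Y=y]$. From (2.2) and $V=g+\alpha PV$,
$$(I-\alpha\bar P)(W-q)=E[\alpha e'-e\mid Y=\cdot\,]=\alpha D-(1-\alpha)\bar e.$$
The law of $Y$ is invariant under $\bar P$, so $(I-\alpha\bar P)^{-1}$ has $p$-norm at most $H$. Now use $W(Y)-V(X)=(W-q)(Y)+e$. ∎

We therefore seek quantizers with small $e$ and $D=0$. It is convenient to specify a joint law first and recover the kernel afterwards. Call $(X,Y,X',Y')$ a *coupling* if $Y$ has finite range, $(X,Y)$ and $(X',Y')$ have the same law, and
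$$\Pr(X'=x'\mid X,Y)=P(X,x').$$
These constraints are linear in the joint law, and they force $X$ to have law $\pi$. Every recursive aggregation yields a coupling. A coupling is *balanced*, for given levels, if $E[e'-e\mid Y]=0$.

**Lemma 3.4** Given a balanced coupling with error $e$, there is a recursive aggregation on the same symbols such that the pair chain has a single recurrent class, this class is aperiodic, the law of $(X,Y)$ is unchanged, and $\mathcal E_p\le2.1\|e\|_p$.

*Proof* Let $\nu(\cdot\mid x')$ be the law of $Y'$ given $X'=x'$. Let $\kappa_0(\cdot\mid y,x')$ be its law given $Y=y$ and $X'=x'$, with $\kappa_0=\nu$ when this event is null. Put
$$\kappa=(1-\eta)\kappa_0+\eta\nu,\qquad\eta=1/(20H).$$
Both kernels preserve the law of $(X,Y)$. Let $\Omega$ be its support. Under $\kappa$, every $(x,y)$ moves into $\Omega$, and reaches each $(x',y')\in\Omega$ with $P(x,x')>0$ with positive probability. Thus $\Omega$ is the only recurrent class and is aperiodic.

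A step made with $\kappa_0$ reproduces the law of $(Y,X',Y')$ in the coupling, so it contributes nothing to $D$. Hence $\|D\|_p\le2\eta\|e\|_p$, and Lemma 3.3 applies. ∎

## 4 CLUSTERING WITH MEMORY

Balance does not involve $\alpha$ and is preserved by affine rescaling. We therefore replace $V$ by an arbitrary function $\xi$ from $S$ to a compact interval $J$, and take the symbols to be points of $J$, with $e=Y-\xi(X)$.

A *codebook* is a vector $w\in J^m$. Equal entries count as one symbol. Fix $p$ and a tolerance $R$. Let $C(w)$ be the set of laws of couplings in which $Y$ takes its values among the entries of $w$ and $\|e\|_p\le R$. For $\mu\in C(w)$ and continuous $\varphi:J\to\mathbb R$, put
$$L(\varphi,\mu)=E_\mu\big[(\varphi(Y')-\varphi(Y))(Y'-\xi(X'))\big].$$
By stationarity, $L(\varphi,\mu)=E_\mu[\varphi(Y)(e-e')]$.

**Lemma 4.1** Let $\mathcal W$ be a compact set of codebooks, and suppose that no $C(w)$, $w\in\mathcal W$, contains a balanced coupling. Then there is a function $\varphi_w(z)$, jointly continuous on $\mathcal W\times J$, such that
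$$L(\varphi_w,\mu)>0\quad\text{for all }w\in\mathcal W,\ \mu\in C(w).\tag{4.1}$$

*Proof* Fix $w$. The vectors $(E_\mu[e-e';Y=y])_y$, $\mu\in C(w)$, form a compact convex set that misses the origin. By separation and interpolation, some continuous $\varphi$ has $L(\varphi,\cdot)>0$ on $C(w)$. If $C(w)$ is empty, any $\varphi$ will do.

The same $\varphi$ serves for all nearby codebooks. Otherwise there would be $w^n\to w$ and $\mu_n\in C(w^n)$ with $L(\varphi,\mu_n)\le0$. These laws have boundedly many atoms, and a subsequence converges weakly to some $\mu\in C(w)$ with $L(\varphi,\mu)\le0$, a contradiction. Since $L$ is linear in $\varphi$, a finite partition of unity completes the proof. ∎

In the next two proofs we contradict (4.1). Brouwer's theorem supplies a codebook $w$ adapted to its own test function $\varphi_w$. We then give a rule for choosing $Y'$ from $(Y,X')$ whose stationary laws lie in $C(w)$ and have $L\le0$.

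**Lemma 4.2** For $\xi:S\to[0,1]$ and $N\ge1$, there is a balanced coupling with at most $N+1$ symbols and $\|e\|_2\le\sqrt2/N$.

*Proof* Suppose not. Apply Lemma 4.1 to the codebooks $0=w_0\le\dots\le w_N=1$. Let $\rho$ be the law of $\xi(X)$. For $1\le k\le N$, let $I_k=(w_{k-1},w_k)$, with length $\ell_k$, and put
$$\Delta_k=\varphi_w(w_k)-\varphi_w(w_{k-1}),\qquad A_k=\ell_k\rho(I_k),\qquad B_k=\frac1{2\ell_k}\int_{I_k}(z-w_{k-1})(w_k-z)\,\rho(dz),$$
with $B_k=0$ if $\ell_k=0$. Note that $B_k\le A_k$.

*The codebook.* We claim that there are $w$ and $c\le N^{-2}$ such that
$$B_k\le c\ \text{ for all }k,\qquad B_k=c\ \text{ if }\Delta_k<0,\qquad A_k\le c\ \text{ if }\Delta_k>0.\tag{4.2}$$
First replace $\rho$ by a law with positive density. For $\theta\in[0,1]^N$ put $s_k=\theta_kA_k+(1-\theta_k)B_k$ and $c=\max_ks_k>0$. Write $\Gamma_K$ for projection onto an interval $K$. The continuous map
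$$\ell_k\mapsto\frac{\ell_k+c-s_k}{1+\sum_i(c-s_i)},\qquad\theta_k\mapsto\Gamma_{[0,1]}(\theta_k+\Delta_k)$$
on the product of a simplex and a cube has a fixed point. There, an index with $s_k=c$ has $\ell_k>0$, which forces all $s_i$ to equal $c$. Also $\theta_k=1$ if $\Delta_k>0$, and $\theta_k=0$ if $\Delta_k<0$. This gives (4.2), and
$$N\sqrt c\le\sum_k\sqrt{\ell_k\rho(I_k)}\le1.$$
Now let such laws converge weakly to the true $\rho$, keeping the family $\varphi_w$ fixed, and pass to a subsequence along which $(w,c)$ converges. In $(w,\rho)$, the quantities $\Delta_k$ and $B_k$ are continuous and $A_k$ is lower semicontinuous. So (4.2) holds in the limit. Fix this $w$ and write $\varphi=\varphi_w$.

*The rule.* Let $t=\varphi(Y)$ and $z=\xi(X')$. Call $(\varphi(Y')-t)(Y'-z)$ the loss. If $z$ is a code point, take $Y'=z$, with no loss or error.

If $z\in I_k$ and $\Delta_k\le0$, let $Y'$ be a random endpoint of $I_k$ with mean $z$. Such an interval contributes $2B_k\Delta_k=-2c|\Delta_k|$ to $L$, and $2B_k\ell_k\le2c\ell_k$ to the mean square error.

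If $z\in I_k$ and $\Delta_k>0$, take the endpoint with the smaller loss. This contributes at most $A_k\ell_k\le c\ell_k$ to the mean square error. Hence $\|e\|_2^2\le2c\le2/N^2$.

It remains to bound the loss in the last case. Let $T_k$ be the closed interval between $\varphi(w_{k-1})$ and $\varphi(w_k)$, and let $U$ be the union of the $T_i$ with $\Delta_i<0$. If $t\notin T_k$, one endpoint has nonpositive loss. If $t\in T_k$, the loss is at most
$$\ell_k\min\big(t-\varphi(w_{k-1}),\ \varphi(w_k)-t\big).$$
Here $t=\varphi(w_i)$ for some $i$. If $i\le k-1$, the values $\varphi(w_i),\dots,\varphi(w_{k-1})$ pass from $t$ down to $\varphi(w_{k-1})$, so $(\varphi(w_{k-1}),t)\subset U$. If $i\ge k$, then likewise $(t,\varphi(w_k))\subset U$. In every case the loss is at most $\ell_k|U\cap T_k|$, so the interval contributes at most $c|U\cap T_k|$ to $L$.

The sequence $\varphi(w_0),\dots,\varphi(w_N)$ crosses almost every level upwards at most once more than it does downwards. Almost every level in $U$ is crossed downwards at least once. Integrating over these levels gives
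$$\sum_{\Delta_k>0}|U\cap T_k|\le2\sum_{\Delta_k<0}|\Delta_k|.$$
Thus $L\le0$, contradicting (4.1). ∎

The codebook just used may have long cells of small probability. For the max-norm we need a different one.

**Lemma 4.3** Let $d\ge5$, $N=2^d$ and $\xi:S\to[d+1,N-d-1]$. There is a balanced coupling with at most $5dN$ symbols and $\|e\|_\infty\le d+2$.

*Proof* Take $J=[0,N]$. Our codebooks consist of the integers $0,\dots,N$ and $4d$ movable points in each cell $[j-1,j]$. They have at most $5dN$ entries. Suppose the lemma fails, and take $\varphi_w$ from Lemma 4.1.

*The codebook.* Sort the numbers $\varphi_w(0),\dots,\varphi_w(N)$ as $\tau_w(0)\le\dots\le\tau_w(N)$. Extend $\tau_w$ linearly between integers and by constants outside $[0,N]$. It is jointly continuous in $w$ and its argument.

Introduce auxiliary variables $r_0,\dots,r_N\in[0,N]$, which will act as ranks. Fix continuous functions $h_0,h_1$ such that $h_b=l$ on $[l-1,l]$ for every integer $l\equiv b\pmod2$. Assign to the $4d$ movable points of cell $j$ the targets
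$$2^ih_b(r_{j-1}/2^i),\qquad2^i\big(h_b(r_j/2^i)-1\big),\qquad1\le i\le d,\quad b\in\{0,1\}.$$
The targets vary continuously with $r$. For $1\le i\le d$ they always include the numbers
$$l_i=2^i\lceil r_{j-1}/2^i\rceil,\qquad u_i=2^i\lfloor r_j/2^i\rfloor.$$
Define $l_0,u_0$ by the same formulas. Writing $\gamma_k$ for the target of a movable point $w_k$ in cell $j$, consider the map
$$r_j\mapsto\Gamma_{[0,N]}\big(r_j+\varphi_w(j)-\tau_w(r_j)\big),\qquad w_k\mapsto\Gamma_{[j-1,j]}\big(w_k+\tau_w(\gamma_k)-\varphi_w(w_k)\big).$$
Take a Brouwer fixed point and drop the subscript $w$. At a fixed point, a positive increment can occur only at a right endpoint, and a negative one only at a left endpoint. Since $\tau(0)\le\varphi(j)\le\tau(N)$, it follows that $\tau(r_j)=\varphi(j)$. In the same way,
$$\varphi(w_k)=\tau(\gamma_k)\quad\text{whenever}\quad\varphi(j-1)\le\tau(\gamma_k)\le\varphi(j).\tag{4.3}$$

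Call the intervals $[n2^i,(n+1)2^i]\subset[0,N]$, $0\le i\le d$, *dyadic*. We claim:

(∗) If $\varphi(j-1)<t\le\varphi(j)$, there are a dyadic interval $[l,u]$ and code points $y^-,y^+\in[j-1,j]$ with
$$\varphi(y^-)=\tau(l)<t\le\tau(u)=\varphi(y^+).$$

Indeed, $\tau$ takes the value $\varphi(j-1)$ at an integer. The corresponding level set in $[0,N]$ is therefore an interval with integer endpoints, and it contains $r_{j-1}$. So $\tau(l_0)=\varphi(j-1)$, and similarly $\tau(u_0)=\varphi(j)$. Let $\nu\le d$ be the largest exponent for which $[l_0,u_0]$ contains a multiple of $2^\nu$. In the list
$$l_0\le l_1\le\dots\le l_\nu\le u_\nu\le\dots\le u_1\le u_0,$$
consecutive distinct terms bound a dyadic interval. The value of $\tau$ at each term is attained by $\varphi$ at a code point of cell $j$: at the ends of the cell for $l_0,u_0$, and by (4.3) for the other terms. This proves (∗).

*A potential.* For a dyadic interval $I=[l,u]$, put
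$$G_I(t)=\frac{(t-\tau(l))(\tau(u)-t)}{\tau(u)-\tau(l)}\quad\text{if }\tau(l)<t<\tau(u),$$
and $G_I(t)=0$ otherwise. Let $G=\sum_IG_I$. Each $G_I$ is 1-Lipschitz, and intervals of equal length give nonoverlapping supports. So $G$ is $(d+1)$-Lipschitz.

If $\tau(l)<\tau(u)$ and $t=\lambda^-\tau(l)+\lambda^+\tau(u)$ is a convex combination, then
$$G(t)\ge\lambda^-G(\tau(l))+\lambda^+G(\tau(u))+G_I(t).\tag{4.4}$$
To check this, treat each summand $G_{I'}$ separately. If $I'$ strictly contains $I$, then $G_{I'}$ is concave on $[\tau(l),\tau(u)]$. All other summands vanish at $\tau(l)$ and $\tau(u)$ and are nonnegative at $t$, and one of them is $G_I$.

*The rule.* We show that for every real $t$ and every $z\in[d+1,N-d-1]$, some code point $y$ with $|y-z|\le d+2$ satisfies
$$(\varphi(y)-t)(y-z)+G(\varphi(y))-G(t)\le0.\tag{4.5}$$
Put $a=\lfloor z\rfloor-d-1$ and $b=\lceil z\rceil+d+1$. Then $[a,b]\subset[0,N]$, and all its points are within $d+2$ of $z$. If $\varphi(a)\ge t$, the Lipschitz bound shows that $y=a$ works. If $\varphi(b)\le t$, then $y=b$ works.

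Otherwise $\varphi(j-1)<t\le\varphi(j)$ for some cell in $[a,b]$. Take $I=[l,u]$ and $y^\pm$ from (∗), and $\lambda^\pm$ as in (4.4). Then
$$\sum_\pm\lambda^\pm(\varphi(y^\pm)-t)(y^\pm-z)=G_I(t)(y^+-y^-)\le G_I(t).$$
By (4.4), the $\lambda$-average of the left side of (4.5) over $y^\pm$ is nonpositive. So one of $y^\pm$ works.

Choose $Y'$ by (4.5), with $t=\varphi(Y)$ and $z=\xi(X')$. Under a stationary law the terms in $G$ cancel. Hence $L\le0$, contradicting (4.1). ∎

We can now state the main result.

**Theorem 4.1** Let $P,g,\alpha$ be as in section 2, and let $m\ge2$. There are recursive aggregations with at most $m$ meta-states that satisfy, respectively,
$$\mathcal E_2\le\frac{3\sigma}{m-1},\qquad\qquad\mathcal E_\infty\le\frac{60\,\sigma(\log_2m)^2}{m}.$$
In each case the pair chain has a single recurrent class, which is aperiodic.

*Proof* The first bound follows from Lemmas 4.2 and 3.4 after rescaling, since $2.1\sqrt2<3$.

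For $m<800$ the second bound exceeds $\sigma$. A single meta-state then suffices, since it gives $W=E\,V(X)$. For $m\ge800$, take the largest $d$ with $5d2^d\le m$, and put $N=2^d$. Then $5\le d\le\log_2m$ and $m<12dN$. Rescaling Lemma 4.3 gives a balanced coupling with
$$\|e\|_\infty\le\frac{(d+2)\sigma}{N-2d-2}\le\frac{2.24\,d\sigma}{N}\le\frac{27\sigma(\log_2m)^2}{m}.\tag{4.6}$$
Now apply Lemma 3.4. ∎

In [3] the meta-state must also tell the controller what to do. This costs only a factor proportional to the number of actions.

**Corollary 4.1** Let $v:S\to\{0,\dots,r-1\}$ be any map. Suppose that $m\ge2$ and $\varepsilon:=120r(\log_2m)^2/m<1$. Then some recursive aggregation with at most $m$ meta-states has $\mathcal E_\infty\le\varepsilon\sigma$ and makes $v(X)$ a function of $Y$.

*Proof* Apply (4.6) to the function $V+2\sigma v$, whose range has length at most $2r\sigma$. This gives a balanced coupling with $2.1\|e\|_\infty\le\varepsilon\sigma$, so $\|e\|_\infty<\sigma/2$. At states with different $v$, the function differs by at least $\sigma$. Hence $v(X)=\tilde v(Y)$ for some $\tilde v$. The levels $q(y)=y-2\sigma\tilde v(y)$ have the same error $e$ relative to $V$, and Lemma 3.4 applies. ∎

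In particular, let $P$ be the chain under an optimal policy $v$ with $r$ actions. Then
$$\log_2(r/\varepsilon)+2\log_2\log_2(2r/\varepsilon)+O(1)$$
bits of state information per step let the controller follow $v$ exactly, while its critic learns the optimal value function to within $\varepsilon\sigma$. By Lemma 3.1, a memoryless scheme may need $\log_2(H/\varepsilon)-O(1)$ bits when $\varepsilon<1/6$, even with one action.

These quantizers depend on $P$ and $V$. If only an estimate of $V$ is available, as in [3], the classical 'send-on-delta' rule [12] still avoids amplification by the horizon, at a slower rate. Assume $0\le g\le1$, so that $f=V/H$ takes values in $[0,1]$. Let $\hat f:S\to[0,1]$ have at most $m$ values, with $|\hat f-f|\le\delta$ for some $\delta\in(0,1]$. Set
$$Y(n+1)=\begin{cases}Y(n)&\text{if }|\hat f(X(n+1))-Y(n)|<2\delta^{1/3},\\ \hat f(X(n+1))&\text{otherwise,}\end{cases}\tag{4.7}$$
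with $Y(0)=\hat f(X(0))$.

**Theorem 4.2** On every recurrent class of (4.7), $\ \|W(Y)/H-f(X)\|_\infty\le8\delta^{1/3}$.

*Proof* Divide all costs by $H$ and use Lemma 3.3 with $e=Y-f(X)$. Then $|e|\le3\delta^{1/3}$. Let $\chi(y)=\Pr(Y'\ne y\mid Y=y)$. By stationarity,
$$E[e'-e;Y=y]=E[e';Y=y\ne Y']-E[e';Y\ne y=Y'].$$
The two events on the right are equally likely, and $|e'|\le\delta$ on both. So $|D|\le2\delta\chi$.

Next, $|Pf-f|=(1-\alpha)|Pf-g|\le1-\alpha$, which gives $|E[Y'-Y\mid Y]|\le2\delta\chi+1-\alpha$. Every jump of $Y$ has size at least $2\delta^{1/3}$. Therefore $h(y)=(y-\frac12)^2$ satisfies
$$\bar Ph-h\ge(4\delta^{2/3}-2\delta)\chi-(1-\alpha)\ge2\delta^{2/3}\chi-(1-\alpha).$$
Apply the positive operator $T=\alpha(I-\alpha\bar P)^{-1}$. The left side becomes $(1-\alpha)(I-\alpha\bar P)^{-1}h-h\le\frac14$, so $2\delta^{2/3}T\chi\le\frac54$. Thus $|TD|\le\frac54\delta^{1/3}$, and the first inequality of Lemma 3.3 completes the proof. ∎

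For comparison, the estimate of [15] for the partition defined by $\hat f$ is $2\delta H$ on this scale. The rule (4.7) uses only the output of that partition, so it can be run at the receiving end of the channel.

To sum up, the horizon factor in the error of an aggregated critic is unavoidable for memoryless quantizers, and one symbol of memory removes it. Theorem 4.1 is an existence result for a fixed policy. We have not given a procedure that learns its quantizers on line, nor analysed their interaction with an actor. Whether the logarithmic factor in the max-norm bound can be removed also remains open.
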